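\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb,stmaryrd,latexsym}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{note}{Note}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill$\Box$\par\medskip}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\If}{\mathsf{if}}
\newcommand{\pow}{\mathsf{pow}}
\newcommand{\Lim}{\mathsf{Lim}}
\newcommand{\Osc}{\mathsf{Osc}}
\newcommand{\Diff}{\mathsf{Diff}}
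\newcommand{\uqe}{$\mathcal{Q}^{\rm uqe}_0$}
\renewcommand{\phi}{\varphi}

\title{\bf Eliminating Nonoscillating Limits in Exponential Time, and Why
Exact Symbolic Differentiation Needs Conditionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies real expressions built from the field operations,
$\exp$, $\log$, $\sin$, $\cos$, $\arctan$, powers with constant
exponents, and conditionals. Each expression has its natural domain and is
undefined elsewhere. We give an algorithm that rewrites a limit as a
limit-free expression in the remaining variables. The output has the right
value and the right definedness whenever the arguments of $\sin$ and
$\cos$ stay bounded in the passage to the limit. The algorithm runs in
time $2^{n^{O(1)}}$, uses no oracle for constants, and does not depend on
Schanuel's conjecture. We also prove that the conditionals in its output
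cannot be avoided. The function $\sqrt[3]{x^2(e^x-1)}$ is analytic on the
real line, but no conditional-free expression denotes its derivative on a
neighborhood of $0$. Thus the elementary functions, taken on their natural
domains, are not closed under differentiation. This solves a problem of
Klazar. Finally, we identify a class containing all conditional-free
expressions, and all expressions without $\sin$ and $\cos$, that is
effectively closed under exact differentiation.

\bigskip
\noindent\textbf{Keywords:} undefinedness, syntax-based mathematical
algorithms, limits, exp-log functions, symbolic differentiation,
fewnomials, Ax's theorem.
\end{abstract}

\tableofcontents

\section{Introduction}

Symbolic differentiation is the usual first example of an algorithm that
operates on syntax in order to say something about semantics. Farmer's
logic {\uqe}~\cite{Farmer} was designed so that the meaning of such an
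algorithm can be stated inside the logic. The first research question at
the end of~\cite{Farmer} asks whether symbolic differentiation can be
formalized there. Farmer observes that, for functions beyond polynomials,
the specification has to take undefinedness into account.

Underneath this lies a mathematical question: does any algorithm have the
intended meaning? Call an algorithm for derivatives or limits
\emph{exact} if its output is an expression that is defined precisely
where the derivative or limit exists and is equal to it there. Three
problems confront an exact algorithm.

\begin{enumerate}
\item \emph{Domain Problem.} The textbook rules give the wrong domain. For
$\log(x^2-1)$ their output is defined on too large a set~\cite{CF}. For
$\sqrt[3]{x^2(e^x-1)}$ it is undefined at $0$, where the derivative is
$1$. Klazar~\cite[Problem~12.6.1]{Klazar} asks whether the derivative of
an elementary function, with its true domain, is always elementary.

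\item \emph{Cancellation Problem.} The missing values are limits, and in
computing a limit arbitrarily many terms of an expansion can cancel. In
\[
e^x\bigl(\exp(x^{-1}+e^{-x})-\exp(x^{-1})\bigr)
\]
infinitely many terms cancel before the limit $1$ at $+\infty$ appears.
There are terminating algorithms for limits of this
kind~\cite{Shackell,Gruntz,RSSV}. We know of no earlier bound of
elementary growth on their cost, even with an oracle for constants.

\item \emph{Parameter Problem.} Which terms cancel depends on the values
of the other variables. Van der Hoeven~\cite{vdH} reduces expansions with
parameters to the solvability of systems of exp-log equations and
inequalities. That problem is known to be decidable under Schanuel's
conjecture~\cite{MW}.
\end{enumerate}

\noindent We address all three, for the language of
section~\ref{sec:syntax}. There are two main results.

The \emph{Limit Elimination Theorem} (Theorem~\ref{thm:limit}) says that
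the limit of an expression of size $n$ can be rewritten in time
$2^{n^{O(1)}}$ as an expression of depth $n^{O(1)}$. The output is exact
for all values of the parameters at which the arguments of $\sin$ and
$\cos$ stay bounded. In particular, it is exact without restriction for
exp-log expressions with conditionals. The key is a \emph{Transfer
Theorem}. It shows that an asymptotic computation involving many orders of
growth has the same leading coefficients as a computation with ordinary
Laurent series in one variable, whose orders are at most exponential.

The \emph{Nonclosure Theorem} (Theorem~\ref{thm:nonclosure}) says that no
conditional-free expression denotes the derivative of
$\sqrt[3]{x^2(e^x-1)}$ near $0$, even when arbitrary real constants and
constant real exponents are allowed. This answers Klazar's question in the
negative. The result concerns natural domains; away from $0$ the
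derivative is given by the textbook formula.

Sections~\ref{sec:syntax} and~\ref{sec:semantics} define the language.
Section~\ref{sec:transfer} proves the Transfer Theorem,
section~\ref{sec:limits} the Limit Elimination Theorem, and
section~\ref{sec:free} the Nonclosure Theorem. Section~\ref{sec:apps}
applies them to the specification of symbolic differentiation.
Section~\ref{sec:conclusion} discusses related and future work.

\section{Syntax}\label{sec:syntax}

\subsection{Expressions and Formulas}

There are denumerably many variables and one constant for each real
number. \emph{Expressions} $\bA,\bB,\ldots$ and \emph{formulas}
$\bP,\bQ,\ldots$ are generated by the following rules.

\begin{enumerate}
\item Variables and constants are expressions.
\item $\bA+\bB$, $\bA\cdot\bB$, $\bA^{-1}$, $\exp\bA$, $\log\bA$,
$\sin\bA$, $\cos\bA$, and $\arctan\bA$ are expressions.
\item $\pow_b\,\bA$ is an expression for each positive constant $b$.
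\item The \emph{conditional} $\If\;\bP\;\bA\;\bB$ is an expression.
\item $\bA=\bB$, $\bA<\bB$, $\neg\bP$, and $\bP\wedge\bQ$ are formulas.
\end{enumerate}

\noindent Subtraction, division, and disjunction are the usual
abbreviations. $\bot$ stands for $0^{-1}$ and $\bA{\downarrow}$ for
$\bA=\bA$. An \emph{angle} of $\bA$ is an expression $\bB$ such that
$\sin\bB$ or $\cos\bB$ occurs in $\bA$. The \emph{size} of $\bA$ is the
number of its distinct subexpressions and subformulas. Its \emph{depth} is
the height of its syntax tree.

\begin{note}[Cost Model]\em
Our algorithms treat each variable and constant as a single opaque symbol.
They never inspect the value of a constant, and they introduce no constants
other than $0$, $1$, and $-1$. The input may share repeated
subexpressions. The output is written out as a tree.
\end{note}

\section{Semantics}\label{sec:semantics}

\subsection{Valuations}

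Undefinedness is treated as in~\cite{Farmer}. An \emph{assignment} $\phi$
maps variables to real numbers. The value $\sV_\phi(\bA)$ is a real number
or is undefined. The operations in rules 2 and 3 are undefined when an
argument is undefined. The inverse is defined on $\R\setminus\{0\}$, the
logarithm is defined on $(0,\infty)$, and $\pow_b$ is the function
$z\mapsto z^b$ on $[0,\infty)$. An atomic formula with an undefined side
is false. A conditional has the value of the selected branch, whether or
not the other branch is defined. We write $\simeq$ for ``both undefined,
or both defined and equal''.

\begin{prop}\label{prop:cont}
A conditional-free expression is continuous on the set where it is
defined, and all of its subexpressions are defined on that set.
\end{prop}

\begin{proof}
By induction, since each operation in rules 2 and 3 requires defined
arguments and is continuous on its domain.
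\end{proof}

\begin{note}[Elementary Functions]\label{note:elem}\em
Without conditionals one can express $|z|=(z^2)^{1/2}$, the real cube root
\[
\sqrt[3]{z}=\bigl((|z|+z)/2\bigr)^{1/3}-\bigl((|z|-z)/2\bigr)^{1/3},
\]
and $\arcsin z=2\arctan\bigl(z/(1+(1-z^2)^{1/2})\bigr)$, each with its
natural domain. A variable exponent on a positive base is expressed with
$\exp$ and $\log$. The conditional-free expressions in one variable
therefore denote exactly the functions generated from real constants,
$\exp$, $\log$, $\sin$, $\arcsin$, and the powers $x^b$ by sums, products,
quotients, and composition. These are the elementary functions
of~\cite{Klazar}.
\end{note}

\subsection{Limits and Derivatives}

Fix a variable $x$. Let $\bA_\phi$ be the partial function
$a\mapsto\sV_{\phi[x\mapsto a]}(\bA)$. The limit $\lim\bA_\phi$ is defined
if $\bA_\phi$ is defined for all large arguments and converges to a real
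number at $+\infty$. One-sided limits at a point reduce to this case by a
substitution. The derivative $D_x\bA(\phi)$ is defined if $\bA_\phi$ is
defined on a neighborhood of $\phi(x)$ and is differentiable at $\phi(x)$.

$\bA$ \emph{oscillates at} $\phi$ if it has an angle $\bB$ such that the
values of $\bB_\phi$ are unbounded on every half-line $(a,\infty)$.

$\bA$ is \emph{admissible} if each of its angles is conditional-free and
is defined at every assignment at which $\bA$ is defined. Conditional-free
expressions are admissible by Proposition~\ref{prop:cont}. So are all
expressions without $\sin$ and $\cos$.

\section{Transfer}\label{sec:transfer}

\subsection{Programs}

In this section and the next, a \emph{germ} is the germ at $+\infty$ of a
real analytic function of $x$. A \emph{weight vector} is a tuple
$w=(w_1,\ldots,w_p)$ of germs such that, for each $k\in\Z^p$, the germ
$k\cdot w$ is zero, tends to $+\infty$, or tends to $-\infty$. Its
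\emph{sign} is $0$, $+$, or $-$ accordingly. Let $\Z^p_N$ be the set of
integer vectors with entries in $[-N,N]$. The \emph{$N$-pattern} of $w$ is
the map that sends $k\in\Z^p_N$ to the sign of $k\cdot w$.

A \emph{program} with inputs $t_1,\ldots,t_p$ is a finite list of
\emph{lines}. Each line is an input, a real constant, the sum or product
of two earlier lines, the inverse of an earlier line, or $h$ applied to an
earlier line, where $h$ is one of
\[
\exp z,\qquad \log(1+z),\qquad \sin z,\qquad \cos z,\qquad \arctan z .
\]
A program is run on $w$ by giving $t_j$ the value $e^{-w_j}$. It is
\emph{legal on} $w$ if every inverse is applied to an eventually nonzero
germ and every $h$ is applied to a germ that tends to $0$. Each line $F$
then has a germ $F[w]$.

\subsection{Counting Zeros}

We use the following special case of Khovanskii's bound.

\begin{thm}[Khovanskii {\cite[\S1.4]{Khovanskii}}]\label{thm:khov}
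There is an absolute constant $c_0$ with the following property. Consider
$q$ equations in $q$ real unknowns, each a polynomial of degree at most
$2$ in the unknowns and in exponentials, sines, and cosines of some of the
unknowns. The system has at most $2^{c_0q^2}$ nondegenerate solutions in
the region where the arguments of the sines and cosines have absolute
value less than $\pi/2$.
\end{thm}

\begin{lem}[Zero Count]\label{lem:zeros}
There is a positive integer $c_1$ with the following property. Let
$u_0(\zeta)=\zeta$, and let $u_1,\ldots,u_q$ be holomorphic on the open
unit disc, where $q\ge1$. Suppose each $u_j$ with $j\ge 1$ is a complex
constant or, for some $a,b<j$, is one of
\[
u_a+u_b,\quad u_au_b,\quad 1/u_a,\quad
e^{u_a}\ \ (|u_a|<1),\quad \log(1+u_a)\ \ (|u_a|<1/2),
\]
with the principal logarithm. Then $u_q$ has at most $2^{c_1q^2}$ simple
zeros.
\end{lem}

\begin{proof}
Introduce complex unknowns $v_0,\ldots,v_q$. For each $j\ge1$ write the
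appropriate one of the equations
\[
v_j=c,\quad v_j=v_a+v_b,\quad v_j=v_av_b,\quad v_jv_a=1,\quad
v_j=e^{v_a},\quad e^{v_j}=1+v_a,
\]
and add the equation $v_q=0$. A simple zero $\zeta$ of $u_q$ gives the
solution $v_j=u_j(\zeta)$. There the Jacobian of the first $q$ equations
with respect to $v_1,\ldots,v_q$ is triangular with nonzero diagonal.
Hence the common kernel of their differentials is spanned by
$(u_0'(\zeta),\ldots,u_q'(\zeta))$. Since $u_q'(\zeta)\ne0$, the solution
is nondegenerate.

Real and imaginary parts give a system of $2q+2$ equations of the kind in
Theorem~\ref{thm:khov}, and these solutions remain nondegenerate. At each
of them, every unknown that is exponentiated has modulus less than $1$.
\end{proof}

\subsection{Transfer Theorem}

\begin{thm}[Transfer Theorem]\label{thm:transfer}
There is a positive integer $c_2$ with the following property. Let a
program with at most $\ell$ lines and $p\le\ell$ inputs be legal on $w$,
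and put $N=2^{c_2\ell^2}$. Let $w'$ be a weight vector with the same
$2N$-pattern as $w$. Then the program is legal on $w'$. Moreover, for each
line $F$, either $F[w]=F[w']=0$, or there are $k\in\Z^p_N$ and a real
$\gamma\neq0$ such that
\[
F[w]\sim\gamma e^{-k\cdot w}\qquad\text{and}\qquad
F[w']\sim\gamma e^{-k\cdot w'} .
\]
\end{thm}

\begin{proof}
The plan is to show that each nonzero line is a monomial times a unit on a
whole cone that contains both $w$ and $w'$.

\head{Step 1} We choose the cone. Put
\[
C=2^{225c_1\ell^2+3},\qquad K_0=1,\qquad K_{i+1}=C+2pK_i .
\]
Let $W_i$ be the real span of the $k\in\Z^p_{2K_i}$ with $k\cdot w=0$.
These subspaces of $\R^p$ increase with $i$, so $W_i=W_{i+1}$ for some
$i\le p$. Fix such an $i$, and put $W=W_i$ and $K=K_{i+1}$. Then
$K\le(2p+1)^{p+1}C\le N$ for a suitable absolute $c_2$.

For large $x$, both $w(x)$ and $w'(x)$ lie in $W^\perp$. If $W^\perp=0$,
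the two runs coincide, all lines are constant, and the theorem holds with
$k=0$. So assume $W^\perp\ne0$. Let
\begin{align*}
S&=\{k\in\Z^p_{2K} \mid k\cdot w\to+\infty\},\\
\sigma&=\{\nu\in W^\perp \mid k\cdot\nu>0\text{ for all }k\in S\}.
\end{align*}
Because $W_{i+1}=W$,
\begin{equation}\label{eq:tri}
\Z^p_{2K}\subseteq S\cup(-S)\cup W .
\end{equation}
In particular $S$ is nonempty. The \emph{height} of $\nu\in W^\perp$ is
$\min_{k\in S}k\cdot\nu$. The heights of $w(x)$ and $w'(x)$ tend to
infinity, so $\sigma$ is a nonempty open convex cone in $W^\perp$.

An \emph{exponent} is a linear functional on $W^\perp$ of the form
$\nu\mapsto k\cdot\nu$ with $k\in\Z^p$. We denote it by any vector $k$
that represents it. The exponents form a discrete group, since $W^\perp$
has a basis of integer vectors. Let $M$ be the set of exponents that are
nonnegative on $\sigma$. We need two facts.

\begin{enumerate}
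\item[(a)] For $\nu\in\sigma$ and real $R$, only finitely many $k\in M$
have $k\cdot\nu\le R$. Indeed, if $\sigma$ contains the ball of radius
$\eta$ about $\nu$, then $k\cdot\nu\ge\eta\|k\|$ for all $k\in M$, where
$\|k\|$ is the norm of the functional.
\item[(b)] For fixed $\nu_0\in W^\perp$, we have $\nu-\nu_0\in\sigma$
whenever $\nu$ has large enough height. Hence $k\cdot\nu$ tends to
infinity with the height of $\nu$, for each nonzero $k\in M$.
\end{enumerate}

\head{Step 2} We define a ring of series. Let $\sO$ be the set of formal
sums $U=\sum_{k\in M}a_kt^k$ with real coefficients such that
\[
\|U\|_\nu=\sum_k|a_k|\,e^{-k\cdot\nu}
\]
is finite for some $\nu\in W^\perp$. By (b) it is then finite for all
$\nu$ of large height, and by dominated convergence
\begin{equation}\label{eq:small}
\|U-a_0\|_\nu\to0\quad\text{as the height of $\nu$ tends to infinity.}
\end{equation}
These norms are submultiplicative, so $\sO$ is a ring.
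By~\eqref{eq:small}, if $a_0=0$, then $U$ can be substituted into any
convergent power series in one variable, and the result is in $\sO$. In
particular, if $a_0\ne0$, then $U$ is invertible, and we call it a
\emph{unit}.

Let $\xi\in W^\perp\otimes\C$ have real part of large height. Replacing
$t^k$ by $e^{-k\cdot\xi}$ gives a value $F(\xi)$ to each series
$F\in t^l\sO$, for any exponent $l$. By absolute convergence, taking
values commutes with sums, products, inverses of units, and the
substitutions just described.

\head{Step 3} We run the program formally, with $t_j$ interpreted as $t^k$
for the $j$th unit vector $k$. We claim that every inverse is applied to a
nonzero series, that every $h$ is applied to a member of $\sO$ with zero
constant term, and that
\begin{equation}\label{eq:normal}
\text{each line is $0$ or $t^kU$, with $k\in\Z^p_K$ and $U$ a unit.}
\end{equation}
The theorem follows from this claim and~\eqref{eq:small}, by taking values
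at $w(x)$ and at $w'(x)$.

Assume the claim for the lines before $F$. Their germs on $w$ are then
their values at $w(x)$. We first show that $F$ is a well-defined member of
$t^l\sO$ for some exponent $l$. This is clear for inputs, constants, and
products. If $F=G^{-1}$, then $G\neq0$ by legality, so $G$ is a monomial
times a unit. If $F=h(G)$ and $G=t^kU$ is nonzero, then legality gives
$k\in S$, so $G$ is in $\sO$ and has zero constant term. If
$F=t^kU+t^{k'}U'$, then one of $k-k'$ and $k'-k$ is in $M$
by~\eqref{eq:tri}. It remains to prove~\eqref{eq:normal} for $F$.

\head{Step 4} Suppose $F=\sum a_lt^l$ is nonzero. Say that $\nu\in\sigma$
\emph{exposes} the exponent $k$ if $a_k\ne0$ and $k\cdot\nu<l\cdot\nu$ for
every other $l$ with $a_l\ne0$. We show that in this case
\begin{equation}\label{eq:wind}
|k\cdot\mu|\le C\quad\text{for all $\mu\in W^\perp$ with
$\|\mu\|_\infty\le1$.}
\end{equation}
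Put $\theta=k\cdot\mu$, which we may assume is nonzero. For large real
$\rho$ and $|\zeta|<1$, let
\[
G_\rho(\zeta)=a_k^{-1}e^{\rho k\cdot\nu}F(\rho\nu+\zeta\mu)-1 .
\]
Then
\[
\bigl|G_\rho(\zeta)-(e^{-\theta\zeta}-1)\bigr|\le
|a_k|^{-1}\sum_{l\ne k}|a_l|\,e^{|l\cdot\mu|}\,e^{-\rho(l-k)\cdot\nu}.
\]
The sum is finite for large $\rho$, because $\rho\nu\pm\mu$ then have
large height. It tends to $0$ by dominated convergence. The function
$e^{-\theta\zeta}-1$ has at least $|\theta|/\pi-1$ zeros in the open unit
disc, all of them simple. By Hurwitz's theorem, $G_\rho$ has at least this
many simple zeros when $\rho$ is large.

On the other hand, $F(\rho\nu+\zeta\mu)$ is computed by the program from
the inputs $e^{-\rho\nu_j}e^{-\mu_j\zeta}$. For large $\rho$,
\eqref{eq:small} shows that the inverted lines have no zeros in the disc
and that the arguments of each $h$ have modulus less than $1/2$ there.
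Express $\sin u$ and $\cos u$ by $e^{\pm\ii u}$, and use
\begin{equation}\label{eq:atan}
\arctan u=\frac{\log(1+\ii u)-\log(1-\ii u)}{2\ii}.
\end{equation}
Each line then takes at most $11$ steps of the kind allowed in
Lemma~\ref{lem:zeros}, and $G_\rho$ takes at most $11\ell+4\le15\ell$
steps. Therefore $|\theta|\le\pi(2^{225c_1\ell^2}+1)\le C$, which
is~\eqref{eq:wind}.

\head{Step 5} We show that an exposed exponent is represented in $\Z^p_K$.
Let $k\in\Z^p$ represent it. By~\eqref{eq:wind} and the Hahn--Banach
theorem, there is $k'\in\R^p$ with $\|k'\|_1\le C$ and $k-k'\in W$. Since
$W=W_i$, we can write $k-k'=\sum_j q_jd_j$ with real $q_j$ and at most $p$
vectors $d_j\in W\cap\Z^p_{2K_i}$. The integer vector
\[
k-\sum_j\lfloor q_j\rfloor d_j=k'+\sum_j(q_j-\lfloor q_j\rfloor)d_j
\]
represents the same exponent. Its entries are at most $C+2pK_i=K$ in
absolute value.

\head{Step 6} The difference of two distinct exposed exponents would take
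both signs on $\sigma$. By Step~5 it would be represented in $\Z^p_{2K}$,
contrary to~\eqref{eq:tri}. So at most one exponent is exposed. By (a),
every $\nu\in\sigma$ outside a countable union of hyperplanes exposes some
exponent. Hence a single $k\in\Z^p_K$ is exposed by a dense subset of
$\sigma$. It follows that $l-k\in M$ whenever $a_l\ne0$. Thus $F=t^kU$
with $U$ a unit, and~\eqref{eq:normal} holds for $F$.
\end{proof}

\begin{note}[Reading the Theorem]\em
The bound $N$ does not depend on the constants of the program. For the
inputs $x^{-1}$ and $e^{-x}$, the theorem says that a legal program with
$\ell$ lines has the same leading coefficients when $e^{-x}$ is replaced
by $x^{-(2N+1)}$. This disposes of the infinite cancellation in section~1.
The bound has to be at least exponential, since repeated squaring computes
$t_1^{2^j}-t_2$ in $j+5$ lines.
\end{note}

\section{Elimination of Limits}\label{sec:limits}

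\subsection{Branching Procedures}

A \emph{parameter expression} or \emph{parameter formula} is one in which
$x$ does not occur. A \emph{branching procedure} is an algorithm that
outputs a parameter expression and may perform \emph{splits}. In a split
it presents a finite nonempty list of parameter formulas and receives one
of them as an answer. The \emph{true run} at $\phi$ is the run in which
each answer is the first formula in the list that is true at $\phi$. In
our procedures such a formula always exists on the true run. Other runs
may receive contradictory answers, and the procedure need not detect this.

\begin{lem}[Compilation]\label{lem:compile}
Suppose that on inputs of size $n$, whatever answers it receives, a
branching procedure takes time $2^{n^{O(1)}}$, makes $n^{O(1)}$ splits,
and uses tests and outputs of depth $n^{O(1)}$. Then one can compute in
time $2^{n^{O(1)}}$ a parameter expression of depth $n^{O(1)}$ whose value
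at each $\phi$ is quasi-equal ($\simeq$) to the value of the output of the
true run at $\phi$.
\end{lem}

\begin{proof}
Explore all $2^{n^{O(1)}}$ runs. Translate a split into a conditional that
tests the balanced disjunction of the first half of the list, and treat
the two halves recursively. A list of length $L$ contributes $O(\log L)$
levels of conditionals. Branches that are not selected have no effect on
the value, even if they are undefined.
\end{proof}

\subsection{Leading Terms}

A \emph{scale} is a nonempty list $g_1,\ldots,g_r$ of germs that tend to
$+\infty$ and satisfy $g_i=o(g_{i+1})$. A \emph{weight} is a real linear
combination of the $g_i$. A nonzero weight tends to $+\infty$ or $-\infty$
according to the sign of its last nonzero coordinate. So every tuple of
weights is a weight vector.

A \emph{state} consists of a program whose constants are parameter
expressions, together with a list of $r$ parameter expressions for each
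input. It is \emph{sound} at $\phi$, for a scale $g_1,\ldots,g_r$, if all
these expressions are defined at $\phi$ and the program is legal on the
tuple $w$ of weights whose coordinates they denote. The scale may depend
on $\phi$. It belongs to the correctness proof and is not stored.

\begin{lem}[Leading Terms]\label{lem:lead}
There is a branching subroutine with the following behavior. It is given a
state and a line $F$. Let $\ell\ge2$ bound $r$ and the numbers of lines
and inputs, and let $d$ bound the depths of the expressions in the state.
\begin{enumerate}
\item If the state is sound at $\phi$, the true run either reports
correctly that $F[w]=0$, or returns expressions for a real $\gamma\ne0$
and for the coordinates of a weight $c$ such that
$F[w]\sim\gamma e^{-c}$.
\item Every run makes $O(\ell)$ splits, uses tests and results of depth
$d+\ell^{O(1)}$, and takes time $2^{O(d)+\ell^{O(1)}}$.
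\end{enumerate}
\end{lem}

\begin{proof}
Let $N=2^{c_2\ell^2}$, $R=p!\,(2N)^p$, and $E=pNR$, where $p$ is the
number of inputs.

\head{Step 1} We replace $w$ by an integer vector. For $k\in\Z^p_{2N}$,
impose the constraint $k\cdot\nu\ge1$ if $k\cdot w$ has sign $+$, and
$k\cdot\nu=0$ if it has sign $0$. This system is solved by $w(x)$ for
large $x$. A minimal face of its solution set is an affine space defined
by turning some of the constraints into equations. Solve these by Cramer's
rule, with the free unknowns set to $0$, and multiply by the absolute
value of the determinant. The result is a solution $\nu\in\Z^p_R$. The
weight vector $w'=\nu\log x$ has the same $2N$-pattern as $w$.

The subroutine splits over all $\nu\in\Z^p_R$ on the statement that $w$
and $\nu\log x$ have the same $2N$-pattern. This is a Boolean combination
of sign conditions on integer combinations of the stored coordinates. With
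balanced sums and conjunctions it has depth $d+\ell^{O(1)}$.

\head{Step 2} We run the program on $w'$. Its inputs are now $z^{\nu_j}$,
where $z=1/x$. By the Transfer Theorem the program is legal on $w'$. So
each line is a convergent Laurent series in $z$, and it is either zero or
has order in $[-E,E]$.

For $i=1,2,\ldots$, form expressions for the coefficients of line $i$ in
the orders from $-E$ to $(2(\ell-i)+1)E$. Then split on which coefficient
of order in $[-E,E]$ is the first nonzero one, with a last case for the
zero series. Coefficients that vanish according to the answer are replaced
by $0$.

The coefficients of a line up to order $m$ depend only on those of earlier
lines up to order $m+2E$, so enough coefficients are available. Sums and
products are computed directly. An inverse is computed from
\[
\bigl(\gamma z^s(1-u)\bigr)^{-1}=\gamma^{-1}z^{-s}\sum_j u^j ,
\]
where $u$ is zero or has positive order. A function $h$ is computed from
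its Taylor series. If the answers call for the inverse of zero, or for $h$
of a series of order at most $0$, the run is not a true run on a sound
state. The procedure then stops with output $\bot$.

\head{Step 3} If $F[w']=0$, report zero. Otherwise let $\gamma z^s$ be its
leading term. Search for $k\in\Z^p_N$ with $k\cdot\nu=s$, and return
$\gamma$ and $c=k\cdot w$. If there is none, stop with $\bot$. Any two
such vectors differ by a member of $\Z^p_{2N}$ that annihilates $w'$, and
hence $w$. So on the true run $c$ agrees with the weight given by the
Transfer Theorem. This proves part~1.

\head{Step 4} With balanced sums, a truncated product of series increases
the depth of the coefficients by $O(\log(\ell E))$. With repeated
squaring, all the powers needed for one line increase it by
$O(\log^2(\ell E))$. The same bound covers the Taylor coefficients
$\pm1/j$ and $\pm1/j!$. Since $\log E=O(\ell^3)$, all depths are
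$d+\ell^{O(1)}$. The subroutine forms $2^{\ell^{O(1)}}$ expressions, and
the number of nodes of an expression is at most exponential in its depth.
None of these bounds depends on the answers. This proves part~2.
\end{proof}

Two further splits, on the signs of $\gamma$ and $c$, determine the
eventual sign of a line and its limit. The limit is $0$, $\gamma$,
$+\infty$, or $-\infty$.

\subsection{Limit Elimination Theorem}

\begin{thm}[Limit Elimination Theorem]\label{thm:limit}
There is an algorithm that, given a variable $x$ and an expression $\bA$
of size $n$, computes in time $2^{n^{O(1)}}$ a parameter formula
$\Osc(\bA)$ and a parameter expression $\Lim(\bA)$, both of depth
$n^{O(1)}$, such that the following hold for every assignment $\phi$.
\begin{enumerate}
\item $\Osc(\bA)$ is true at $\phi$ iff $\bA$ oscillates at $\phi$.
\item If $\bA$ does not oscillate at $\phi$, then
$\sV_\phi(\Lim(\bA))\simeq\lim\bA_\phi$.
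\item If $\bA$ does not oscillate at $\phi$, then for each subexpression
$\bB$ the function $\bB_\phi$ is either eventually undefined, or
eventually analytic and of constant sign ($+$, $-$, or $0$).
\end{enumerate}
If $\bA$ contains neither $\sin$ nor $\cos$, the same is true of
$\Lim(\bA)$.
\end{thm}

\begin{proof}
First replace each $\pow_b\,\bB$ by
\[
\If\;[0<\bB]\;\exp(b\cdot\log\bB)\;[\If\;[\bB=0]\;0\;\bot].
\]
This preserves values and multiplies the size by at most a constant. We
describe a branching procedure that treats the subexpressions and
subformulas in order, each after its components. On the true run at $\phi$
it maintains the following invariant, for some scale $g_1,\ldots,g_r$.

\begin{enumerate}
\item[(i)] The state is sound.
\item[(ii)] Each of $g_2,\ldots,g_r$ is the germ of a designated line.
\item[(iii)] Each treated subexpression either is correctly marked as
eventually undefined, or eventually equals the germ of a designated line.
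Each treated subformula has an eventually constant truth value, which has
been recorded.
\end{enumerate}

\noindent We identify lines with their germs. Initially $r=1$ and
$g_1=\log x$, and there is one input. It has weight $-g_1$ and germ $x$.
When a germ is inserted into the scale, the existing weights receive the
coordinate $0$ at the new position, so no existing line changes. An
operation with an eventually undefined argument is marked as eventually
undefined. In the remaining cases, $f$ is the line for the argument, and
all signs and limits are found with Lemma~\ref{lem:lead}.

\head{Case 1: field operations.} A constant, or a variable other than $x$,
becomes a constant line. Sums and products become lines. The inverse of
$f$ is eventually undefined if $f=0$ and becomes a line otherwise.

\head{Case 2: formulas and conditionals.} An atomic formula is eventually
false if one side is eventually undefined. Otherwise the sign of the
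difference of the sides decides it. Connectives are evaluated. A
conditional receives the line or mark of its eventually selected branch.

\head{Case 3: $\arctan f$.} If $f$ has a finite limit $a$, use
\[
\arctan f=\arctan a+\arctan\frac{f-a}{1+af}.
\]
If $f\to\pm\infty$, use $\arctan f=\pm2\arctan1-\arctan(1/f)$. In both
identities the last argument tends to $0$.

\head{Case 4: $\sin f$ and $\cos f$.} If $f\to\pm\infty$, stop and report
oscillation. If $f$ has a finite limit $a$, use the addition formulas,
with the constants $\sin a$ and $\cos a$ and the lines $\sin(f-a)$ and
$\cos(f-a)$.

\head{Case 5: $\log f$.} This is eventually undefined unless
$f\sim\gamma e^{-c}$ with $\gamma>0$. In that case write
$c=\sum_i c_ig_i$. Insert $\log g_1$ at the beginning of the scale, and
add an input of weight $-\log g_1$. Its germ is $g_1$, so every member of
the old scale is now a line. Add an input of weight $-c$, whose germ is
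$e^c$. Then use
\[
\log f=\log\gamma-\sum_i c_ig_i+\log\bigl(1+(\gamma^{-1}e^cf-1)\bigr).
\]

\head{Case 6: $\exp f$.} Put $f_r=f$. For $i=r,r-1,\ldots,2$, find the
limit $a_i$ of $f_i/g_i$. If it is infinite, leave the loop. If it is
finite, put $f_{i-1}=f_i-a_ig_i$, which is $o(g_i)$. Let $i$ be the index
at which the loop was left, or $1$ if it was completed. Then
\[
f=f_i+\sum_{j>i}a_jg_j,\qquad\text{and }f_i=o(g_{i+1})\text{ if }i<r .
\]
Suppose $i=1$ and $f_1$ has a finite limit $a$. Add an input $t$ of weight
$-\sum_{j>1}a_jg_j$, and use $\exp f=t\cdot e^a\cdot\exp(f_1-a)$.

In all other cases $g_i=o(|f_i|)$. For $i\ge2$ this is why the loop was
left. For $i=1$ we have $f_1\sim\gamma e^{-c}$ with $c\to-\infty$, and
then $-c\ge\eta g_1$ eventually for some $\eta>0$. The germ $|f_i|$ is one
of $\pm f_i$, so it is given by a line. Insert it into the scale just
after $g_i$. Now $f$ is a weight with known coordinates, and a new input
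of weight $-f$ has germ $\exp f$.

\medskip
Each case preserves the invariant. If the true run stops in Case~4, then
$\bA$ oscillates at $\phi$. Otherwise each angle is eventually undefined
or convergent, so $\bA$ does not oscillate. In that event part~3 follows
from (iii) and Lemma~\ref{lem:lead}. The procedure outputs the limit of
the line for $\bA$ if there is such a line and its limit is finite. In
every other event it outputs $\bot$.

On every run, each subexpression or subformula adds at most one member to
the scale. It adds $O(n)$ lines and makes $O(n)$ calls to
Lemma~\ref{lem:lead}. So there are $O(n^2)$ calls, each with
$\ell=O(n^2)$, and each increases the depth by $n^{O(1)}$.
Lemma~\ref{lem:compile} applies and yields $\Lim(\bA)$. For $\Osc(\bA)$,
compile the same procedure with output $1$ when it reports oscillation and
$0$ otherwise, and equate the result with $1$. Only Case~4 introduces
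$\sin$ or $\cos$.
\end{proof}

\begin{note}[Constants]\em
The algorithm never decides the sign of a constant. It writes each such
question into its output as a test. If $x$ is the only variable of $\bA$,
then $\Lim(\bA)$ has no variables. Deciding which of its branches applies
is then an instance of the constant problem, which we do not solve.
\end{note}

\section{Conditional-Free Expressions}\label{sec:free}

We now show that conditionals are needed in the output even when the input
has none. The idea is to replace $e^z$ near $z=0$ by $e^{\lambda z}$. All
algebraic identities survive this change, and so does the value at $0$ of
a conditional-free expression. The limit of $(e^x-1)/x$ does not.

\subsection{Chains}

A \emph{chain} is a list $f_0,\ldots,f_q$ of continuous functions
$[0,\delta)\to\C$ with $f_0=x$. Each later member is a constant, is the
sum or product of two earlier members, or is obtained from an earlier
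member $f$ with $f(0)=0$ by one of these steps:

\begin{enumerate}
\item[(E)] $e^f$.
\item[(L)] $\log(1+f)$, where $|f|<1/2$.
\item[(P)] $f^b$, where $b>0$ is real and $f$ is real and positive on
$(0,\delta)$.
\end{enumerate}

\noindent The members of a chain are analytic on $(0,\delta)$.

\begin{lem}[Chains]\label{lem:chain}
Let $\bT$ be a conditional-free expression in the single variable $x$ that
is defined on $[0,\delta)$. After $\delta$ is decreased, the function it
denotes belongs to a chain.
\end{lem}

\begin{proof}
By Proposition~\ref{prop:cont}, all subexpressions are continuous on
$[0,\delta)$. Hence the result of substituting $x^{-1}$ for $x$ in $\bT$
does not oscillate. By part~3 of Theorem~\ref{thm:limit}, we may assume
that every subexpression has constant sign on $(0,\delta)$.

We proceed by induction, decreasing $\delta$ when needed. Let $f$ be in
the chain and put $a=f(0)$. Then $\exp f=e^ae^{f-a}$, and $\sin f$ and
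$\cos f$ are combinations of $\exp(\pm\ii f)$. If $a\ne0$, put
$u=\log(1+(f/a-1))$. Then $f^{-1}=a^{-1}e^{-u}$. If $a>0$, then also
$\log f=\log a+u$ and $f^b=a^be^{bu}$. If $a=0$, a power $f^b$ that occurs
in $\bT$ is identically zero or is given by (P). For $\arctan f$, combine
the first identity of Case~3 above with~\eqref{eq:atan}.
\end{proof}

\subsection{Deformations}

Fix a chain and a point $x_0\in(0,\delta)$. Its \emph{deformation} is the
list of holomorphic germs $F_j(x,\lambda)$ at $(x_0,1)\in\C^2$ that is
built from $F_0=x$ by the same steps, except that (E), (L), and (P) become
\[
e^{\lambda F},\qquad \lambda^{-1}\log(1+F),\qquad F^b ,
\]
with principal branches. Thus $F_j(x,1)=f_j(x)$.

We use Ax's theorem in the following form.

\begin{thm}[Ax \cite{Ax}]\label{thm:ax}
Let $z_1,\ldots,z_d$, with $d\ge1$, be complex-valued analytic functions
on an interval that are linearly independent over $\Q$ modulo constants.
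Then $\C(z_1,\ldots,z_d,e^{z_1},\ldots,e^{z_d})$ has transcendence degree
at least $d+1$ over $\C$.
\end{thm}

\begin{lem}[Persistence]\label{lem:persist}
Every polynomial relation over $\C$ that holds among $f_0,\ldots,f_q$ on
$(0,\delta)$ also holds among $F_0,\ldots,F_q$.
\end{lem}

\begin{proof}
Choose a $\C$-linear functional $\kappa$ on the analytic functions on
$(0,\delta)$ such that $\kappa(f)=\lim_{x\to0}f(x)$ whenever this limit
exists in $\C$. Going through the chain in order, form pairs $(Z_i,Y_i)$
with $Y_i=e^{\lambda Z_i}$ as follows. Here $f$ is the argument of the
step and $F$ is its deformation.

\begin{enumerate}
\item[(E)] Take $Z=F$.
\item[(L)] Take $Z=\lambda^{-1}\log(1+F)$, so that $Y=1+F$.
\item[(P)] Let $\beta=\kappa(\log f)$. First take
$Z=\lambda^{-1}(\log F-\beta)$, so that $Y=e^{-\beta}F$. Then take
$Z'=bZ$, so that $Y'=e^{-b\beta}F^b$.
\end{enumerate}

\noindent Let $R_i=\C[x,Z_1,Y_1,\ldots,Z_i,Y_i]$. This is an integral
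domain, and one of $Z_i$ and $Y_i$ lies in $R_{i-1}$. The last of these
rings contains all the $F_j$. Setting $\lambda=1$ sends $Z_i$ and $Y_i$ to
the germs of functions $z_i$ and $y_i=e^{z_i}$ that are analytic on
$(0,\delta)$. This gives a surjective homomorphism
\[
\pi_i:R_i\to r_i=\C[x,z_1,y_1,\ldots,z_i,y_i].
\]
It suffices to show that every $\pi_i$ is injective.

Let $d_i$ be the dimension of the $\Q$-span of $z_1,\ldots,z_i$. Since
$\kappa(z_j)=0$ for all $j$, this span contains no nonzero constant. So
$r_i$ has transcendence degree at least $d_i+1$, by Theorem~\ref{thm:ax}
if $d_i\ge1$ and because $x\in r_i$ otherwise. We show by induction that
$R_i$ has transcendence degree at most $d_i+1$. This makes $\pi_i$
injective, since factoring a finitely generated domain over $\C$ by a
nonzero prime ideal lowers its transcendence degree.

The case $i=0$ is clear. So is the case $d_i=d_{i-1}+1$, as $R_i$ is
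generated over $R_{i-1}$ by one element. Otherwise
$\sum_{j\le i}n_jz_j=0$ for some integers $n_j$ with $n_i\ne0$.

\head{Case 1: $Z_i\in R_{i-1}$.} The injectivity of $\pi_{i-1}$ gives
$\sum n_jZ_j=0$. Hence $\prod Y_j^{n_j}=1$, and $Y_i$ is algebraic over
$R_{i-1}$.

\head{Case 2: $Y_i\in R_{i-1}$.} We have $\prod y_j^{n_j}=1$. After
denominators are cleared, the injectivity of $\pi_{i-1}$ gives
$\prod Y_j^{n_j}=1$. So the germ $\lambda\sum n_jZ_j$ takes values in
$2\pi\ii\Z$. It vanishes for $\lambda=1$, so it is zero. Hence
$Z_i\in R_{i-1}$.

\medskip
In both cases the transcendence degree does not increase.
\end{proof}

Let $\Delta$ be the disc $|\lambda-1|<1/2$. A \emph{star} is an open
subset of $\Delta$ that contains the segment from $1$ to each of its
points and contains all but countably many radii of $\Delta$.

\begin{lem}[Continuation]\label{lem:continue}
For all sufficiently small $x_0$ there is a star $\Omega(x_0)$ to which
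every $F_j(x_0,\cdot)$ extends holomorphically, and the stars can be
chosen so that
\[
\sup_{\lambda\in\Omega(x_0)}|F_j(x_0,\lambda)-f_j(0)|\to0
\qquad\text{as }x_0\to0 .
\]
\end{lem}

\begin{proof}
We use induction on the length of the chain, starting with
$\Omega(x_0)=\Delta$. Constants, sums, products, and (E) are immediate. So
is (L), because its argument has modulus less than $1/2$ on the star once
$x_0$ is small.

For (P), let $F$ be the extension of the argument. It is positive at
$\lambda=1$, so it has at most countably many zeros in the star. Keep only
those $\lambda$ for which $F$ has no zero on the segment from $1$ to
$\lambda$. This set is open, by the compactness of segments, and it is
again a star. It is simply connected, so $F$ has a holomorphic logarithm
on it that is real at $1$. This extends $F^b$. Since $b$ is real and
positive, $|F^b|=|F|^b$ tends to $0$ uniformly as $x_0\to0$.
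\end{proof}

\subsection{Nonclosure Theorem}

\begin{lem}[Rigidity]\label{lem:rigid}
Let a conditional-free expression denote a function $T$ on $[0,\delta)$.
Let $c$ be a nonzero complex number and $P$ a complex polynomial in three
variables such that
\[
P\Bigl(x,\ \frac{e^{cx}-1}{cx},\ T(x)\Bigr)=0\qquad\text{for }0<x<\delta .
\]
Then $P(0,\lambda,T(0))=0$ for all $\lambda\in\C$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:chain}, take a chain that contains $T$. Append the
constant $c$, the product $cx$, and $e^{cx}$. The deformation of the last
member is $e^{\lambda cx}$. Let $F$ be the deformation of $T$. After
multiplication by a power of $x$, the hypothesis is a polynomial relation
among members of the chain. By Lemma~\ref{lem:persist},
\[
P\Bigl(x_0,\ \frac{e^{\lambda cx_0}-1}{cx_0},\ F(x_0,\lambda)\Bigr)=0
\]
for $\lambda$ near $1$. By the identity theorem it holds on all of
$\Omega(x_0)$.

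Fix $\rho\in(0,1/2)$. Every star meets the circle $|\lambda-1|=\rho$.
Choose a point of $\Omega(x_0)$ on this circle, and let $x_0\to0$ along a
sequence for which these points converge to some $\lambda_\rho$. By
Lemma~\ref{lem:continue}, $P(0,\lambda_\rho,T(0))=0$. Different radii give
different zeros, so the polynomial $P(0,\lambda,T(0))$ vanishes
identically.
\end{proof}

\begin{thm}[Nonclosure Theorem]\label{thm:nonclosure}
The function $f(x)=\sqrt[3]{x^2(e^x-1)}$ is denoted on all of $\R$ by a
conditional-free expression and is analytic on $\R$. There is no
$\delta>0$ for which $f'$ is denoted on $[0,\delta)$ by a conditional-free
expression.
\end{thm}

\begin{proof}
Note~\ref{note:elem} provides an expression for $f$. Let $u=(e^x-1)/x$,
with $u(0)=1$. This function is analytic and positive on $\R$, and
$f=xu^{1/3}$. So $f$ is analytic and $f'(0)=1$. Differentiating
$f^3=x^2(e^x-1)$ and dividing by $x^2$ gives $3u^{2/3}f'=2u+1+xu$. Hence
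\[
27u^2(f')^3-(2u+1+xu)^3=0 .
\]
Suppose a conditional-free expression denoted $f'$ on $[0,\delta)$.
Lemma~\ref{lem:rigid} with $c=1$ would give
$27\lambda^2=(2\lambda+1)^3$ for all $\lambda$. This is false for
$\lambda=0$.
\end{proof}

\begin{cor}
The continuous extensions of $(e^x-1)/x$ and $(\sin x)/x$ are not denoted
by conditional-free expressions on any interval $[0,\delta)$.
\end{cor}

\begin{proof}
Let $T$ be the function in question, so that $T(0)=1$, and let
$u=(e^{cx}-1)/(cx)$. For the first function, take $c=1$ and the relation
$T-u=0$. For the second, take $c=\ii$ and the relation
$2(1+\ii xu)T-u(2+\ii xu)=0$. In both cases Lemma~\ref{lem:rigid} would
give $\lambda=1$ for all $\lambda$.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Exact Symbolic Differentiation}

The conditional-free expressions are not closed under differentiation. The
larger class of admissible expressions is.

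\begin{thm}[Differentiation Theorem]\label{thm:diff}
There is an algorithm that, given a variable $x$ and an admissible
expression $\bA$ of size $n$, computes in time $2^{n^{O(1)}}$ an
admissible expression $\Diff_x(\bA)$ of depth $n^{O(1)}$ such that
\[
\sV_\phi(\Diff_x(\bA))\simeq D_x\bA(\phi)
\qquad\text{for every assignment $\phi$.}
\]
If $\bA$ contains neither $\sin$ nor $\cos$, the same is true of
$\Diff_x(\bA)$.
\end{thm}

\begin{proof}
Let $y$ be a new variable. For an expression $\bB$, let $\bB^\pm$ be the
result of substituting $x\pm y^{-1}$ for $x$ in $\bB$. Apply the procedure
of Theorem~\ref{thm:limit}, with $y$ as the limit variable, to the two
expressions
\[
\pm y\cdot(\bA^\pm-\bA).
\]
Their angles are the expressions $\bB$ and $\bB^\pm$, where $\bB$ is an
angle of $\bA$.

Suppose $\bA$ is defined at $\phi$. Then each such $\bB$ is defined at
$\phi$, and it is continuous on its domain by
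Proposition~\ref{prop:cont}. So neither expression oscillates at $\phi$.
Moreover, the limit $a$ in Case~4 is always the value of the corresponding
$\bB$ at $\phi$. We therefore let the procedure use $\bB$ itself as the
expression for $a$. Let $\bL^\pm$ be the compiled outputs. At $\phi$ they
are quasi-equal to the two one-sided derivatives. Put
\[
\Diff_x(\bA)\;=\;\If\;[\bA{\downarrow}\wedge\bL^+=\bL^-]\;\bL^+\;\bot .
\]
This is quasi-equal to the derivative at every assignment. It is defined
only where $\bA$ is, and all of its angles are angles of $\bA$. Hence it
is admissible. The bounds on time and depth are unaffected by the use
of~$\bB$.
\end{proof}

Since the output is again admissible, the algorithm can be iterated. So
every iterated partial derivative of a conditional-free expression can be
computed together with its exact domain.

\subsection{Example: Oscillation}

Theorem~\ref{thm:diff} does not extend to all expressions, even if
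computability is given up.

\begin{prop}\label{prop:osc}
Let $\bA$ be
\[
\If\;[\sin(x^{-1})=0\wedge\sin(y\cdot x^{-1})=0]\;1\;0 .
\]
No expression is quasi-equal to $D_x\bA$ at all assignments.
\end{prop}

\begin{proof}
The value of $\bA$ is $1$ exactly when $x=1/(k\pi)$ for a nonzero integer
$k$ with $ky\in\Z$. For irrational $y$ it is identically $0$. For rational
$y$ it is discontinuous at $x=0$. So at $x=0$ the derivative is defined
exactly for irrational $y$.

Now regard expressions and formulas as functions of $y$ alone, with the
other variables fixed. Every nonempty open interval has a nonempty open
subinterval on which a given expression is nowhere defined or is analytic,
and one on which a given formula is constant. This follows by induction,
since an analytic function has constant sign on some subinterval. Hence no
expression is defined exactly on the irrationals.
\end{proof}

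The angles in this example are conditional-free but are not defined
wherever $\bA$ is. Replacing $x^{-1}$ by $\If\;[x=0]\;1\;x^{-1}$ gives the
same function with angles that are always defined but contain a
conditional. So neither clause in the definition of admissibility can be
dropped.

\subsection{Example: The Meaning Formula}

Consider a standard model of {\uqe} whose individuals are the real numbers
and whose nonlogical constants include the operations of
section~\ref{sec:syntax}. Our expressions are then evaluation-free wffs of
type $\imath$, with the semantics given to them in~\cite{Farmer}.
Interpret $\mathsf{adm}$ as the set of constructions that represent
admissible expressions, $\mathsf{diff}$ as the action of $\Diff_x$ on
these constructions, and $\mathsf{deriv}$ as the derivative operator on
partial functions. Theorem~\ref{thm:diff} says that
\[
\forall u_\epsilon\,\bigl[\mathsf{adm}\,u_\epsilon\supset
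\llbracket\mathsf{diff}\,u_\epsilon\rrbracket_\imath\simeq
\mathsf{deriv}\,[\lambda x_\imath\llbracket u_\epsilon\rrbracket_\imath]\,
x_\imath\bigr]
\]
is valid in this model. This is a semantic statement. We have not derived
it in the proof system of~\cite{Farmer}.

Carette and Farmer~\cite[\S5]{CF} propose a weaker semantic requirement
for a language without conditionals. The output must belong to that
language and agree with the derivative wherever the derivative exists.
Suppose their power function is read as in Note~\ref{note:elem}, with
positive constant exponents on nonnegative bases and other exponents on
positive bases only. Then Theorem~\ref{thm:nonclosure} shows that no
function on expressions, computable or not, meets this specification.

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary of Results}

Limits in which the angles stay bounded can be eliminated from our
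language in time $2^{n^{O(1)}}$, uniformly in the parameters and without
any unproved hypothesis. For exact differentiation, three nested classes
behave differently. The conditional-free expressions are not closed under
it (Theorem~\ref{thm:nonclosure}). The admissible expressions are
effectively closed under it (Theorem~\ref{thm:diff}). The class of all
expressions is again not closed (Proposition~\ref{prop:osc}).

\subsection{Significance of Results}

The Transfer Theorem bounds in advance how far an exp-log computation has
to be expanded. The bound depends only on the length of the computation.
This is what gives both the running time and the independence from
Schanuel's conjecture, since the search can be finished without knowing
which constants vanish.

The Nonclosure Theorem shows that the errors of the textbook rules at
exceptional points cannot be repaired by any simplifier that stays within
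the textbook language. The language itself has to be enlarged. The
nonstrict conditional, which {\uqe} already provides, is enough.

\subsection{Related Work}

\subsubsection*{Limits of Exp-Log Functions}

Dahn and G\"oring~\cite{DG} reduced the limit problem for exp-log terms to
the constant problem. Algorithms that use an oracle for constants were
given by Shackell~\cite{Shackell}, Gruntz~\cite{Gruntz}, and Richardson,
Salvy, Shackell, and van der Hoeven~\cite{RSSV}. Eberl~\cite{Eberl}
implemented such a method in Isabelle/HOL. The way a scale is maintained
in Cases 5 and 6 follows this line of work, and the example of infinite
cancellation in section~1 comes from it as well.

The closest predecessor of Theorem~\ref{thm:limit} is van der Hoeven's
generic expansion algorithm~\cite{vdH}. The treatment of parameters by
separation into finitely many cases is his. The series in the proof of the
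Transfer Theorem are a convergent form of the grid-based series
of~\cite{vdHbook}. Our contribution is the reduction to one variable with
an explicit bound, and the exponential running time that follows from it.

Effective bounds on orders of vanishing are known for Pfaffian
functions~\cite{Gabrielov} and in zero testing for power
series~\cite{vdHS}. Replacing a real vector by a small integer vector with
the same signs on short integer combinations is a device familiar from
Frank and Tardos~\cite{FT}. Using it to collapse several variables to one
is a form of Kronecker substitution.

\subsubsection*{Differentiation with Conditionals}

The difficulty that conditionals cause for automatic differentiation was
described by Beck and Fischer~\cite{BF}. Standard responses are to make
conditionals undefined on their boundaries~\cite{AP} or to prove
correctness almost everywhere~\cite{LYRY}. Shamseddine and Berz~\cite{SB}
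treat exceptional points one at a time by computing with infinitesimals.
Kaiser and Opris~\cite{KO} show that the log-analytic functions, a class
that admits all restricted analytic primitives, are closed under
differentiation. Theorem~\ref{thm:diff} instead produces a single
expression for all points, and it allows essential singularities such as
that of $\exp(-x^{-2})$.

\subsubsection*{Elementary Functions}

Klazar~\cite{Klazar} proves closure under differentiation for the subclass
obtained by omitting the powers and restricting $\arcsin$ to an open
interval. The use of Ax's theorem to control the relations in a tower of
exponentials and logarithms is in the tradition of Risch's structure
theorem~\cite{Risch}. Lemma~\ref{lem:persist} adapts that argument to a
deformation of the exponential function.

\subsection{Future Work}

Three questions remain.

\begin{enumerate}
\item Can limits be eliminated with outputs of polynomial size when
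subexpressions are shared? Our outputs have polynomial depth, but we have
only an exponential bound on their size.
\item Would finitely many further analytic primitives, such as the
continuous extension of $(\sin x)/x$, make the conditional-free
expressions in one variable closed under differentiation?
\item Does the exponential bound extend to functional inverses, or to
special functions whose asymptotic expansions diverge?
\end{enumerate}

\end{document}
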